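# Exact Approximability Thresholds for Distributionally Robust Chance Constraints with Adjustable Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider individual distributionally robust chance constraints (DRCCs) over Wasserstein balls, with risk tolerances that are decision variables priced linearly in the objective. Zhang (2023) proved strong NP-hardness using balls of radius zero, and gave a conic formulation with order $N^2$ binary variables for $N$ samples. For right-hand side uncertainty and positive radius, we determine the exact threshold of polynomial-time approximability, assuming P ≠ NP. It is an explicit function $\Gamma(r)$ of the ratio $r$ between the radius and the tail excess of the samples. The continuous relaxation of an ideal conic formulation with $O(\log N)$ binary variables attains this factor, and every smaller factor is strongly NP-hard. For covering problems with unrestricted radii, the threshold is $e/(e-1)$. For left-hand side uncertainty, no constant factor is possible, even with one sample.

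## 1. Introduction

A planner who must serve many uncertain demands has to decide how reliably to serve each one. Chance constraints with adjustable risks make these reliability levels part of the optimization. When the distribution of demand $\xi_\theta$ is only known to lie in an ambiguity set $\mathcal D_\theta$, the model is

$$
\begin{aligned}
z^*=\min_{x\in\mathcal X,\ \alpha}\quad & c^\top x+\sum_{\theta=1}^\Theta p_\theta\alpha_\theta\\
\text{s.t.}\quad & \inf_{f\in\mathcal D_\theta}\mathbb P_f(T_\theta x\ge \xi_\theta)\ge 1-\alpha_\theta,\qquad 0\le\alpha_\theta\le\bar\alpha_\theta,\qquad \theta=1,\dots,\Theta .
\end{aligned}\tag{1}
$$

Here $T_\theta$ is a row vector, $p_\theta\ge0$ is the price of risk, and $\bar\alpha_\theta\in(0,1)$ is a cap on the risk. The uncertainty is on the right-hand side (RHS), and each $\mathcal D_\theta$ is a Wasserstein ball.

In statements about approximating (1), we assume that the data are rational, that (1) is feasible, and that $\mathcal X$ is a polyhedron on which $c^\top x$ is nonnegative and has bounded sublevel sets. For fixed $\alpha$, problem (1) is then a linear program, so its difficulty lies entirely in the allocation of risk.

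### 1.1. Motivation and Related Literature

Shen (2014), Lejeune and Shen (2016), and Elçi et al. (2018) give integer programs for variable risk levels under known distributions. Xie et al. (2022) optimize the risk levels in the Bonferroni approximation of a joint DRCC. They prove NP-hardness and identify convex cases under moment or marginal information.

For Wasserstein balls and a prescribed risk level, exact reformulations are due to Chen et al. (2024), Xie (2021), and Ji and Lejeune (2021). Stronger formulations and convex approximations appear in Ho-Nguyen et al. (2022), Chen et al. (2023), and Wang et al. (2026). Xie and Ahmed (2020) obtain bicriteria guarantees for covering problems by scaling a relaxed solution.

The closest work is Zhang (2023), which extends the binary-decision model of Zhang and Dong (2022). Its Theorem 1 establishes strong NP-hardness with adjustable risks. The reduction sets every radius to zero and gives no approximation threshold. Its Theorem 3 represents one DRCC with one cone and a binary variable for each pair $0\le j\le k<N$. Its Theorem 4 treats left-hand side (LHS) uncertainty when $x$ is binary. We know of no earlier approximation ratio for (1), and no inapproximability bound at positive radius.

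Several of our tools are established ones:

- Replacing nonconvex terms by convex envelopes is classical; Udell and Boyd (2016) give additive error bounds.
- Our formulation uses perspective hulls (Ceria and Soares 1999) and a binary encoding of the pieces (see Vielma and Nemhauser 2011). Our bounds on integer variables use the midpoint argument of Lubin et al. (2022).
- Our reduction adapts the partition gadget of Feige (1998). Barman et al. (2020) use a related gadget to match a relaxation ratio for concave coverage.
- Our covering algorithm uses the random threshold familiar from prize-collecting problems (Williamson and Shmoys 2011, Section 5.7).

### 1.2. Main Contributions

First, we strengthen NP-hardness at radius zero to an exact approximability threshold at every positive relative radius (Theorem 1). The central step is a sharp bound on the nonconvexity of the worst-case violation probability (Theorem 3). We also identify the threshold for each fixed ball (Theorem 4) and for covering problems (Theorem 5).

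Second, the matching relaxation comes from an exact, ideal formulation with $O(N)$ cones and $O(\log N)$ binary variables per DRCC. In the worst case, this number of binary variables is within one of the minimum (Theorem 2).

Third, we show that neither positive result extends to LHS uncertainty with continuous decisions (Theorem 6).

Section 2 states the main theorem and collects preliminaries. Sections 3 and 4 treat RHS and LHS uncertainty, and Section 5 concludes.

## 2. Wasserstein Ambiguity and Preliminary Results

### 2.1. Wasserstein Ambiguity and the Approximability Threshold

We omit $\theta$ when discussing one constraint. Given samples $\xi^1\ge\dots\ge\xi^N$, the ball $\mathcal D$ consists of all distributions on $\mathbb R$ within type-1 Wasserstein distance $\epsilon>0$ of the empirical distribution. This is the setting of Theorem 3 in Zhang (2023). Put

$$K=\lceil\bar\alpha N\rceil,\qquad S=\frac1N\sum_{n=1}^K(\xi^n-\xi^K).$$

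We call $S$ the *tail excess* and $\epsilon/S\in(0,\infty]$ the *relative radius*. The latter does not depend on the origin or unit of $\xi$. For $r>0$, define

$$
\Gamma(r)=\begin{cases}\dfrac1{2\sqrt r-r}, & r\le 9/16,\\[2ex] \dfrac12+\dfrac{1+2r}{4\sqrt{r(1+r)}}, & r\ge 9/16.\end{cases}
$$

**Theorem 1.** *Fix a rational $r>0$.*

*(a) If every constraint has relative radius at least $r$, then for every $\eta>0$ a feasible solution of (1) with cost at most $(1+\eta)\Gamma(r)z^*$ can be found in time polynomial in the input size and $1/\eta$.*

*(b) Fix rationals $\epsilon>0$ and $\bar\alpha\in(0,1)$, and an integer $N\ge7/(4\bar\alpha)$. For every $1\le\gamma'<\Gamma(r)$, it is strongly NP-hard to approximate (1) within the factor $\gamma'$. This holds even if $c=0$, all $p_\theta=1$, $\mathcal X$ is a product of simplices, and every constraint has cap $\bar\alpha$, radius $\epsilon$, and samples $(N\epsilon/r,0,\dots,0)$. These constraints have relative radius exactly $r$.*

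The proof is completed in Section 3.3.

**Remark 1.** We have $\Gamma(1/4)=4/3$, $\Gamma(9/16)=16/15$, and $\Gamma(1)<1.031$. Moreover, $\Gamma(r)\sim1/(2\sqrt r)$ as $r\to0$, and $\Gamma(r)-1\sim1/(16r^2)$ as $r\to\infty$. When $\bar\alpha\ge7/8$, two samples suffice in part (b).

### 2.2. Preliminary Results for a Single DRCC

Let $q(u)=\xi^{\lceil Nu\rceil}$ for $u\in(0,1]$, and let

$$H(t,\alpha)=\int_0^\alpha(t-q(u))^+\,du .$$

In the water-filling picture of Zhang (2023), $H$ is the amount of water at level $t$ over a region of width $\alpha$.

**Proposition 1 (Chen et al. 2024, Theorem 2).** *For $\epsilon>0$ and $\alpha\in[0,1)$, we have $\inf_{f\in\mathcal D}\mathbb P_f(t\ge\xi)\ge1-\alpha$ if and only if $H(t,\alpha)\ge\epsilon$.*

The cited theorem is stated for the event $\{t>\xi\}$ and $\alpha>0$. Applying it to all $t'>t$ and using continuity of $H$ gives the form above. At $\alpha=0$, both conditions fail.

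Thus a DRCC together with its cap says that $(Tx,\alpha)$ belongs to

$$F=\{(t,\alpha):\ 0<\alpha\le\bar\alpha,\ H(t,\alpha)\ge\epsilon\}.$$

**Lemma 1.** *The equation $H(t,\alpha)=\epsilon$ defines a continuous decreasing bijection $\alpha\mapsto t(\alpha)$ from $(0,\bar\alpha]$ onto $[\underline t,\infty)$, where $\underline t=t(\bar\alpha)$. It satisfies $t(\alpha)>q(\alpha)\ge\xi^K$. Its inverse $\rho$ is $(1/\epsilon)$-Lipschitz, and $\rho(t)\ge\epsilon/(t-\xi^K)$.*

*Proof of Lemma 1:* The function $H$ is continuous and nondecreasing in each argument, and strictly increasing wherever it is positive. It vanishes when $\alpha=0$ or $t\le q(\alpha)$, and it tends to infinity with $t$ when $\alpha>0$. This gives the assertions about $t(\cdot)$. The lower bound on $\rho$ follows from $H(t,\alpha)\le\alpha(t-\xi^K)^+$.

Let $t<t'$, $a=\rho(t)$, and $a'=\rho(t')$. The integrand of $H$ is nondecreasing in $u$, so $H(t,a')\le\epsilon a'/a$. Hence $\epsilon=H(t',a')\le\epsilon a'/a+a'(t'-t)$. This gives $a-a'\le aa'(t'-t)/\epsilon\le(t'-t)/\epsilon$. ∎

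Consequently $F=\{(t,\alpha):t\ge\underline t,\ \rho(t)\le\alpha\le\bar\alpha\}$. Since $H$ is piecewise linear in each argument, both $t(\cdot)$ and $\rho$ can be evaluated exactly in polynomial time. Define the *convexity gap*

$$
\gamma(F)=\sup_{(t,\alpha)\in\operatorname{conv}F}\frac{\rho(t)}{\alpha}
=\sup_{\substack{\underline t\le t_1<t_2\\0<\omega<1}}\frac{\rho(\omega t_1+(1-\omega)t_2)}{\omega\rho(t_1)+(1-\omega)\rho(t_2)} .\tag{2}
$$

To see the equality, write $(t,\alpha)$ as a convex combination of points $(t_i,\alpha_i)\in F$. Minimize $\sum_i\omega_i\rho(t_i)$ over $\omega\ge0$ with $\sum_i\omega_i=1$ and $\sum_i\omega_it_i=t$. The value is at most $\alpha$, and a basic optimal solution has at most two positive weights. A single weight gives ratio one, which the last supremum also approaches as $t_2\to t_1$.

## 3. Risk-Adjustable DRCC with Right-Hand Side Uncertainty

We describe $F$ and its convex hull in Section 3.1 and bound $\gamma(F)$ in Section 3.2. Section 3.3 shows that this gap is the approximability threshold. Section 3.4 treats covering problems.

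### 3.1. An Ideal Formulation

Zhang (2023) assigns a binary variable to every pair of critical indices $(j,k)$. Both indices are monotone along the curve $t(\alpha)$, so only linearly many pairs are needed.

Let $0=b_0<\dots<b_M=\bar\alpha$ be the distinct numbers among $0$, $\bar\alpha$, the fractions $k/N$ with $1\le k<K$, and the values $\rho(\xi^n)$ with $\xi^n>\underline t$. Because $\underline t>\xi^K$, we have $M\le2K-1$.

On $(b_{m-1},b_m)$, the indices $k=\lfloor N\alpha\rfloor$ and $j=|\{n:\xi^n>t(\alpha)\}|$ are constant, and $j\le k$ by Lemma 1. The equation $H=\epsilon$ becomes

$$(\alpha-\beta_m)(t(\alpha)-\chi_m)=R_m,\tag{3}$$

where

$$\beta_m=j/N,\qquad \chi_m=\xi^{k+1},\qquad R_m=\epsilon+\frac1N\sum_{i=j+1}^k(\xi^i-\xi^{k+1}).$$

Both factors in (3) are positive, and (3) extends by continuity to the nonzero endpoints. Choose distinct vectors $y^1,\dots,y^M\in\{0,1\}^{\lceil\log_2M\rceil}$ and consider

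$$
\begin{aligned}
&t=\sum_m(\chi_m\lambda_m+w_m),\qquad \alpha=\sum_m(\beta_m\lambda_m+u_m),\\
&u_mw_m\ge R_m\lambda_m^2,\qquad b_{m-1}\lambda_m\le\beta_m\lambda_m+u_m\le b_m\lambda_m,\qquad m=1,\dots,M,\\
&\sum_m\lambda_m=1,\qquad y=\sum_m\lambda_my^m,\qquad u,w,\lambda\ge0,\qquad y\text{ binary}.
\end{aligned}\tag{4}
$$

**Theorem 2.** *(a) The projection of (4) onto $(t,\alpha)$ is $F$. The formulation is ideal: its continuous relaxation is the convex hull of its solutions, and hence projects onto $\operatorname{conv}F$. It has at most $2K-1$ rotated second-order cones and at most $\lceil\log_2K\rceil+1$ binary variables.*

*(b) For all $N$ and $\bar\alpha$, there is a ball for which every mixed-integer convex formulation of $F$ needs at least $\lceil\log_2K\rceil$ integer variables.*

*Proof of Theorem 2:* (a) A binary $y$ is a vertex of the cube, so $\lambda_m=1$ for some $m$. The other $u_{m'}$ then vanish, and the other $w_{m'}$ can only increase $t$. By (3), the projection is the part of $F$ with $b_{m-1}\le\alpha\le b_m$. These parts cover $F$.

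Now take a point of the relaxation. For each $m$ with $\lambda_m>0$, build a solution of (4) with $y=y^m$ as follows. Put $(1,u_m/\lambda_m,w_m/\lambda_m)$ in position $m$ of $(\lambda,u,w)$. Keep $w_{m'}$ wherever the original $\lambda_{m'}$ is zero, and set all remaining entries to zero. The given point is the $\lambda$-weighted average of these solutions.

(b) Let $\xi^n=-(n-1)^2$, $\kappa=\min\{1/4,\ N\bar\alpha-K+1\}$, and $\epsilon=\kappa^2/N$. The $K$ points $(\kappa-k^2,(k+\kappa)/N)$, $0\le k<K$, belong to $F$. For $k\ne k'$, put $n=\lfloor(k+k')/2\rfloor$. The midpoint of the two points has $\alpha<(n+1)/N$ and $t\le\kappa-n^2-1/4\le\xi^{n+1}$. Thus $H=0$ there, and the midpoint is outside $F$.

With fewer than $\log_2K$ integer variables, two of the points would have lifts whose integer parts agree modulo 2. The midpoint of these lifts would be feasible, a contradiction. ∎

**Remark 2.** Formulation (4) is valid for any $\mathcal X$, any risk cost, and any coupling of the risks. For $N=200$ and $\bar\alpha=0.3$, it has at most 7 binary variables and 119 cones. The formulation of Zhang (2023) has 20,100 binary variables and one cone.

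### 3.2. The Sharp Bound on the Convexity Gap

Put $\delta=\max\{1-\sqrt r,\ (\sqrt{1+r}-\sqrt r)^2\}$. The first term attains the maximum exactly when $r\le9/16$, and expanding gives $\Gamma(r)=1/(1-\delta^2)$.

**Theorem 3.** *If $\epsilon\ge rS$, then $\gamma(F)\le\Gamma(r)$. Equality holds for the constraints in Theorem 1(b).*

*Proof of Theorem 3:* Fix $\underline t\le t_1<t_0<t_2$ and let $a_i=\rho(t_i)$. Translate so that $\xi^K=0$. Then divide the $t$-axis by $t_0$ and the $\alpha$-axis by $a_0$. This preserves the ratio in (2) and divides $H$, $\epsilon$, and $S$ by the same number. We keep the same symbols for the rescaled quantities.

Now $q$ is nonnegative and nonincreasing on $(0,a_1]$, and

$$0<t_1<1<t_2,\qquad 0<a_2<1<a_1,\qquad H(t_1,a_1)=H(1,1)=H(t_2,a_2)=\epsilon .$$

Moreover,

$$0\le 1-\epsilon=\int_0^1\min\{q(u),1\}\,du\le S\le\epsilon/r.\tag{5}$$

It suffices to find $\lambda$ such that $L(t,a)=a+\lambda^2(t-1)$ is at least $1-\delta^2$ at both $(t_1,a_1)$ and $(t_2,a_2)$. The chord between these points then has height at least $1-\delta^2$ at $t=1$.

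Call $(s,u)\in(0,1]^2$ *wet* if $s>q(u)$, and *dry* otherwise. The wet set has area $\epsilon$ and is closed under increasing either coordinate. Split its area as follows:

| | $u\le a_2$ | $u>a_2$ |
|---|---|---|
| $s\le t_1$ | $A$ | $B$ |
| $s>t_1$ | $C$ | $D$ |

Since $q\ge0$, the equations for $H(t_1,a_1)$ and $H(t_2,a_2)$ give

$$\epsilon\le A+B+t_1(a_1-1),\qquad \epsilon\le A+C+a_2(t_2-1).\tag{6}$$

*Case 1: $A>0$.* Then $D=(1-t_1)(1-a_2)$. Let $\ell$ and $\ell'$ be the lengths of the projections of the part counted by $A$ onto the $s$-axis and the $u$-axis. We have $A\le\ell\ell'$, $B\ge\ell(1-a_2)$, and $C\ge\ell'(1-t_1)$. Hence $BC\ge AD$, or equivalently $(C+D)(B+D)\ge\epsilon D$.

Define $\mu,\nu\in(0,1]$ by

$$\mu^2=\frac{C+D}{1-t_1},\qquad\nu^2=\frac{B+D}{1-a_2}.$$

Then $\nu\ge\mu\nu\ge\sqrt\epsilon$. Since $A+B+C+D=\epsilon$, (6) becomes

$$a_1\ge1-\mu^2+\mu^2/t_1,\qquad t_2\ge1-\nu^2+\nu^2/a_2.$$

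Take $\lambda=(1+\mu)/(1+\nu)$. The arithmetic–geometric mean inequality gives

$$L(t_1,a_1)\ge1-(\lambda-\mu)^2,\qquad L(t_2,a_2)\ge1-(1-\lambda\nu)^2.$$

By (5), $\epsilon\ge r/(1+r)$, and therefore

$$0\le\lambda-\mu=1-\lambda\nu=\frac{1-\mu\nu}{1+\nu}\le\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon}\le(\sqrt{1+r}-\sqrt r)^2\le\delta .$$

*Case 2: $A=0$.* Put $\sigma=1-B/t_1\in[a_2,1]$ and $\tau=1-C/a_2\in[t_1,1]$. Then (6) becomes

$$a_1\ge\sigma+\epsilon/t_1,\qquad t_2\ge\tau+\epsilon/a_2.\tag{7}$$

The dry points with $s\le t_1$ have area $t_1\sigma$, those with $u\le a_2$ have area $a_2\tau$, and the overlap has area $t_1a_2$. For any other dry point $(s,u)$, the rectangle $(0,s]\times(0,u]$ is dry, which forces $u\le\sigma$ and $s\le\tau$. Thus

$$1-\epsilon\le t_1\sigma+a_2\tau-t_1a_2+(\tau-t_1)(\sigma-a_2)=\sigma\tau.\tag{8}$$

Take $\lambda=\sqrt{\sigma/\tau}$ and $\kappa=\sqrt{\sigma\tau}$, so that $\kappa\le\lambda\le1/\kappa$. Set $y=t_1/\tau$ for the first point and $y=a_2/\sigma$ for the second. In both cases $0<y\le1$, and (7) yields

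$$L\ge\sigma+\sigma y+\frac{\epsilon}{\tau y}-\lambda^2=\lambda\Big(\kappa+\frac G\kappa\Big)-\lambda^2,\qquad\text{where } G=\kappa^2y+\frac\epsilon y.$$

For fixed $\kappa$ and $G$, the last expression is concave in $\lambda$. Evaluating it at $\kappa$ and $1/\kappa$ gives

$$L\ge\min\{G,\ 1-(1-G)/\kappa^2\}.$$

If $G\ge1$, then $L\ge1$. If $G<1$, then $\epsilon<1$ and the second term is the minimum. By (8) and (5),

$$0<\frac{1-G}{\kappa^2}\le\frac{1-(1-\epsilon)y-\epsilon/y}{1-\epsilon}=(1-y)\Big(1-\frac{\epsilon}{(1-\epsilon)y}\Big)\le(1-y)\Big(1-\frac ry\Big).$$

Positivity forces $r<y<1$. The last product equals $1+r-y-r/y$, which is at most $(1-\sqrt r)^2\le\delta^2$. This proves the upper bound.

*Equality.* For the constraints in Theorem 1(b), measure $t$ in units of $N\epsilon/r$ and risk in units of $1/N$. The cap is then at least $7/4$, and the graph of $\rho$ is given by

$$\min\{a,1\}(t-1)^++(a-1)^+t=r.\tag{9}$$

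It contains $(1+r,1)$, so it suffices to show that $(1+r,1-\delta^2)\in\operatorname{conv}F$.

If $r\le9/16$, the points $(\sqrt r,1+\sqrt r)$ and $(1+\sqrt r,\sqrt r)$ satisfy (9) and the cap. Their segment contains $(1+r,\,2\sqrt r-r)$, as required.

If $r\ge9/16$, then $\delta\le1/4$, and the points

$$\Big(\frac{1+r}{1+\delta},\ 1+\delta\Big),\qquad\Big(1+\frac r{1-\delta},\ 1-\delta\Big)$$

satisfy (9) and the cap. Give them weights $(1-\delta)/2$ and $(1+\delta)/2$. The identities $(1-\delta)/(1+\delta)=\sqrt{r/(1+r)}$ and $(1+\delta)/2=1+r-\sqrt{r(1+r)}$ show that the average is $(1+r,1-\delta^2)$. ∎

### 3.3. Approximation and Matching Hardness

A *Label Cover* instance is a bipartite graph on $V\cup U$, in which all vertices of $U$ have the same degree, together with a map $\pi_{vu}:\Sigma\to\Sigma$ for each edge. A labeling $\ell:V\cup U\to\Sigma$ satisfies the edge $vu$ if $\pi_{vu}(\ell(v))=\ell(u)$.

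**Proposition 2 (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity).** *For every $\zeta>0$, there is a finite alphabet $\Sigma$ for which it is NP-hard to distinguish the following cases. YES: some labeling satisfies all edges. NO: every labeling satisfies at most a fraction $\zeta$ of the edges.*

Fix a ball and a cap. Given a Label Cover instance, let

$$\mathcal X_0=\Big\{x\in\mathbb R_+^{V\times\Sigma}:\ \sum_{i\in\Sigma} x_{vi}=1\ \ \forall v\Big\},\qquad Y_{ub}(x)=\mathbb E_{v\sim u}\sum_{i:\,\pi_{vu}(i)=b}x_{vi},$$

where $v$ is a uniformly random neighbor of $u$. Each $Y_u(x)$ is a probability vector on $\Sigma$.

Let $\tau=(\tau_1,\dots,\tau_k)$ be a list of numbers in $[\underline t,\infty)$, with mean $\bar\tau$ and range $\Delta$. For every $u\in U$ and every map $h:\Sigma\to\{1,\dots,k\}$, define the linear form

$$T^\tau_{uh}x=\sum_{b\in\Sigma}\tau_{h(b)}Y_{ub}(x).$$

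It is at least $\underline t$ on $\mathcal X_0$. Let $\Phi_\tau(x)$ be the average of $\rho(T^\tau_{uh}x)$ over all pairs $(u,h)$.

**Lemma 2.** *In the YES case, some $x\in\mathcal X_0$, independent of $\tau$, has $\Phi_\tau(x)=\frac1k\sum_i\rho(\tau_i)$. In the NO case, every $x\in\mathcal X_0$ has $\Phi_\tau(x)\ge\rho(\bar\tau)-\Delta\sqrt\zeta/\epsilon$.*

*Proof of Lemma 2:* In the YES case, let $x$ be the indicator of a satisfying labeling $\ell$. Then $T^\tau_{uh}x=\tau_{h(\ell(u))}$, and averaging over $h$ gives the claim.

In the NO case, label all vertices independently, each $v$ according to $x_v$ and each $u$ according to $Y_u(x)$. The expected fraction of satisfied edges is $\mathbb E_u\sum_bY_{ub}(x)^2$, which is therefore at most $\zeta$. For uniform $h$, the numbers $\tau_{h(b)}$ are independent, with mean $\bar\tau$ and variance at most $\Delta^2$. Hence

$$\mathbb E_{u,h}(T^\tau_{uh}x-\bar\tau)^2\le\Delta^2\zeta.$$

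The Cauchy–Schwarz inequality and the Lipschitz bound of Lemma 1 complete the proof. ∎

**Theorem 4.** *(a) Let $\gamma=\max_\theta\gamma(F_\theta)$. Suppose that $\hat x\in\mathcal X$ and $(T_\theta\hat x,\hat\alpha_\theta)\in\operatorname{conv}F_\theta$ for all $\theta$. Then $\hat x$ is feasible in (1) with risks $\rho_\theta(T_\theta\hat x)\le\gamma\hat\alpha_\theta$. Such a pair $(\hat x,\hat\alpha)$ of cost at most $(1+\eta)z^*$ can be found in time polynomial in the input size and $1/\eta$. This gives a $(1+\eta)\gamma$-approximation.*

*(b) Fix any rational ball and cap, and let $1\le\gamma'<\gamma(F)$. It is strongly NP-hard to approximate (1) within $\gamma'$ when all constraints use this ball and cap, $c=0$, all $p_\theta=1$, and $\mathcal X$ is a product of simplices.*

*Proof of Theorem 4:* (a) The first assertion follows from (2) and the fact that $t\ge\underline t$ on $\operatorname{conv}F$. By Theorem 2, optimizing over the sets $\operatorname{conv}F_\theta$ is a second-order cone program. To obtain an exactly feasible rational point, we use a linear program instead.

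First find a feasible solution of (1) with $\alpha=\bar\alpha$ by linear programming, and let $z_0$ be its cost. Compute $\bar t_\theta=\max\{T_\theta x:x\in\mathcal X,\ c^\top x\le z_0\}$. An optimum of (1) exists by compactness. By Lemma 1, its risks satisfy $\alpha^*_\theta\ge\epsilon_\theta/(\bar t_\theta-\xi^{K_\theta}_\theta)$.

Polynomially many grid values $a=\bar\alpha_\theta(1+\eta)^{-i}$, $i\ge0$, are at least this bound. Replace $F_\theta$ by the convex hull of the corresponding points $(t_\theta(a),a)$, plus the ray $\mathbb R_+\times\{0\}$. This polyhedron lies in $\operatorname{conv}F_\theta$. Rounding $\alpha^*$ up to the grid shows that the resulting linear program has value at most $(1+\eta)z^*$.

(b) By (2) and continuity, there is a rational list $\tau$, with two distinct values, such that $\rho(\bar\tau)>\gamma'a_0$, where $a_0=\frac1k\sum_i\rho(\tau_i)$. Choose $\zeta$ so that $\rho(\bar\tau)-\Delta\sqrt\zeta/\epsilon>\gamma'a_0$.

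Take $\mathcal X=\mathcal X_0$ and one DRCC for each of the $\Theta=|U|k^{|\Sigma|}$ forms $T^\tau_{uh}$. Then $z^*=\Theta\min_x\Phi_\tau(x)$. By Lemma 2, $z^*\le\Theta a_0$ in the YES case and $z^*>\gamma'\Theta a_0$ in the NO case. The list and the alphabet are fixed, so the instance has polynomial size, and all its numerators and denominators are polynomially bounded. ∎

*Proof of Theorem 1:* Part (a) follows from Theorem 4(a) and the inequality in Theorem 3. Part (b) follows from Theorem 4(b) and the equality in Theorem 3. ∎

Theorem 4 also gives a dichotomy for fixed balls.

**Corollary 1.** *Let all constraints use one fixed rational ball and cap. If $S=0$, then (1) is a second-order cone program. If $S>0$, then (1) is strongly NP-hard and has no polynomial-time approximation scheme unless P = NP, however large $\epsilon$ is.*

*Proof of Corollary 1:* If $S=0$, then $H(t,\alpha)=\alpha(t-\xi^1)^+$ for $\alpha\le\bar\alpha$. If $S>0$, let $k<K$ be the multiplicity of $\xi^1$. Near $\alpha=k/N<\bar\alpha$ we have $t(\alpha)>\xi^1$, so $t(\alpha)=(\epsilon+\int_0^\alpha q)/\alpha$. Its derivative jumps downward at $k/N$. Thus $F$ is not convex, $\gamma(F)>1$, and Theorem 4(b) applies. ∎

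The *optimized Bonferroni problem* is (1) with $p=0$, caps $\bar\alpha_\theta=\alpha_0$, and the added budget $\sum_\theta\alpha_\theta\le\alpha_0$.

**Corollary 2.** *Fix rationals $r>0$ and $\alpha_0\in(0,1)$. Consider feasible optimized Bonferroni problems over a polytope, with all relative radii at least $r$. In polynomial time one can find $x\in\mathcal X$ with cost at most the optimum and total risk $\sum_\theta\rho_\theta(T_\theta x)\le(1+\eta)\Gamma(r)\alpha_0$. Achieving total risk at most $\gamma''\alpha_0$ is NP-hard for every $1\le\gamma''<\Gamma(r)$.*

*Proof of Corollary 2:* In the linear program of Theorem 4(a), compute $\bar t_\theta$ over the whole polytope and add $\sum_\theta\alpha_\theta\le(1+\eta)\alpha_0$. Theorem 3 gives the first claim.

For the second, take $\gamma'\in(\gamma'',\Gamma(r))$. Run the reduction for Theorem 1(b) with $N_0=\lceil7/(4\alpha_0)\rceil$ samples. By (9), passing to $N\ge N_0$ samples and multiplying the forms by $N/N_0$ multiplies all risks by $N_0/N$.

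Choose $N=\lceil\Theta a_0N_0/\alpha_0\rceil$. We may assume that $\Theta$ is large, by repeating constraints. The least total risk is then at most $\alpha_0$ in the YES case. In the NO case it exceeds $\gamma'\alpha_0(1-1/N)>\gamma''\alpha_0$. ∎

### 3.4. Covering Problems

The factor $\Gamma(r)$ is unbounded as $r\to0$. A uniform guarantee exists when risk can be reduced by scaling up the decision. Following Xie and Ahmed (2020), we call (1) a *covering problem* if $s\mathcal X\subseteq\mathcal X$ for all $s\ge1$. We also require nonnegative samples.

**Theorem 5.** *Covering problems with arbitrary positive radii can be approximated within $(1+\eta)e/(e-1)$ in time polynomial in the input size and $1/\eta$. Approximating them within any constant smaller than $e/(e-1)$ is strongly NP-hard.*

*Proof of Theorem 5:* For one constraint and $t\ge\underline t>0$, let

$$\psi(t)=\int_0^1\rho(t/\sigma)\,d\sigma=t\int_t^\infty\frac{\rho(s)}{s^2}\,ds.$$

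Integration by parts gives $\psi'(t)=\int_t^\infty\rho'(s)s^{-1}ds$. This is nondecreasing because $\rho'\le0$, so $\psi$ is convex. Also $\psi\le\rho$. Therefore $\psi(t)\le\alpha$ on $\operatorname{conv}F$.

Take $(\hat x,\hat\alpha)$ from Theorem 4(a) and draw $\sigma$ uniformly from $[1/e,1]$. The decision $\hat x/\sigma$ with risks $\rho_\theta(T_\theta\hat x/\sigma)$ is feasible. Its expected cost is at most

$$\frac e{e-1}\Big(c^\top\hat x+\sum_\theta p_\theta\psi_\theta(T_\theta\hat x)\Big)\le\frac e{e-1}(1+\eta)z^*.$$

Rounding $\sigma$ down to a multiple of $1/n$ raises no risk, and multiplies $c^\top x$ by at most $1/(1-e/n)$. Trying all such multiples with $n=O(1/\eta)$, and rescaling $\eta$, gives a deterministic algorithm.

For hardness, fix a large integer $k$ and use the ball of Theorem 1(b) with $r=1/k^2$. We work in the units of (9), which can be absorbed into $T$ and $p$. Then

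$$\rho(1/k)=1+1/k,\qquad \rho(1+1/k)=1/k,\qquad \rho(t)\ge1\ \text{ for }\underline t\le t\le1.$$

Put $i_0=\lceil k/e\rceil$. For $i_0\le i<k$, let the list $\tau^i$ have $i$ entries $1+1/k$ and $k-i$ entries $1/k$. Its mean is $(i+1)/k$, and its average risk is $1-(i-1)/k$.

Take the polyhedron $\mathcal X=\{sx:s\ge1,\ x\in\mathcal X_0\}$, with the linear cost $s$. For each $i$, include the forms $T^{\tau^i}_{uh}$ with equal prices summing to $P_i=k/i-k/(i+1)$. With optimal risks, the objective is

$$s+\sum_iP_i\Phi_{s\tau^i}(x).$$

In the YES case, taking $s=1$ in Lemma 2 gives

$$z^*\le1+\sum_iP_i\Big(1-\frac{i-1}k\Big)\ \xrightarrow[k\to\infty]{}\ 1+\int_{1/e}^1\frac{1-y}{y^2}\,dy=e-1.$$

In the NO case, a solution with $s\ge k/i_0$ costs at least $k/i_0$. Otherwise $s<e$, and $j=\lfloor k/s\rfloor$ lies in $[i_0,k]$. For every $i<j$, the list $s\tau^i$ has mean at most one. By Lemma 2, up to an error $O_k(\sqrt\zeta)$, the cost is at least

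$$\frac k{j+1}+\frac k{i_0}-\frac kj\ge\frac k{i_0+1}.$$

The last expression tends to $e$. Choosing first $k$ large and then $\zeta$ small proves the claim. ∎

## 4. Risk-Adjustable DRCC with Left-Hand Side Uncertainty

With one sample, $S=0$ and the RHS problem is convex. With LHS uncertainty, one sample already rules out both a conic formulation and a constant ratio. Fix rationals $\epsilon>0$ and $\bar\alpha\in(0,1)$, and let $\mathcal D$ be centered at the single sample $\xi^1=\epsilon/\bar\alpha$. For a scalar decision $x>0$, consider

$$\inf_{f\in\mathcal D}\mathbb P_f(\xi x\ge-\xi^1)\ge1-\alpha,\qquad0\le\alpha\le\bar\alpha.\tag{10}$$

**Theorem 6.** *(a) The set of $(x,\alpha)$ satisfying (10) and $1\le x\le2$ has no mixed-integer convex formulation.*

*(b) Minimizing $\sum_i\alpha_i$ over $x$ in a polytope, with (10) imposed on each pair $(x_i,\alpha_i)$, is NP-hard to approximate within any constant factor.*

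*Proof of Theorem 6:* Apply Proposition 1 to $-\xi$ with $t=\xi^1/x$. It shows that (10) is equivalent to

$$\bar\alpha\,\frac{x}{1+x}\le\alpha\le\bar\alpha.$$

(a) The lower boundary is strictly concave. It therefore contains infinitely many feasible points whose pairwise midpoints are infeasible. The parity argument of Theorem 2(b) excludes any finite number of integer variables.

(b) Set Cover is NP-hard to approximate within any constant (see Dinur and Steurer 2014). Given sets $E_1,\dots,E_d$, require $x\in[1/d,d]^d$ and $\sum_{i:\,j\in E_i}x_i\ge d$ for each element $j$.

Given a cover of size $k$, set $x_i=d$ on the cover and $x_i=1/d$ elsewhere. The cost is at most $\bar\alpha(k+1)\le2\bar\alpha k$. Conversely, for any feasible $x$, the indices with $x_i\ge1$ form a cover, and each contributes at least $\bar\alpha/2$ to the cost. Approximation ratios thus transfer with a loss of at most a factor four. ∎

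**Remark 3.** By part (a), the restriction to binary decisions in Theorem 4 of Zhang (2023) cannot be relaxed to allow continuous decisions.

## 5. Conclusions

For Wasserstein DRCCs with RHS uncertainty and linearly priced risks, the approximability threshold at relative radius $r$ is exactly $\Gamma(r)$. The continuous relaxation of a compact ideal formulation attains it. For covering problems with unrestricted radii the threshold is $e/(e-1)$, and for LHS uncertainty there is no constant threshold. We have not treated balls with a prescribed finite support, and we have not tested formulation (4) computationally.
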